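# Jittered Forward Differences on Dense Samples Control Besov Smoothness Exactly up to Order Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A smoothness penalty is evaluated at the training points, and a large model may learn to satisfy it only there. We determine when this can happen to the finite-difference roughness spectrum of Kim and Kratsios. We take $n$ samples from a density bounded above and below on a torus of fixed dimension $d$, and isotropic probes with jittered radius $r\gtrsim(\log n/n)^{1/d}$. Training roughness on a bounded band of radii then dominates population roughness, simultaneously for all functions, if and only if a Dirichlet polynomial attached to the stencil stays away from zero. Forward differences of orders one and two pass this test. All higher forward differences and all centered differences fail it, while geometric stencils pass at every order. For squared forward second differences and uniform data with $d\ge3$, the worst ratio of population to training roughness tends to exactly $6$ as $nr^d/\log n\to\infty$. At moments $1<p<\infty$, hiding unit roughness from a failing stencil takes a Lipschitz constant $\exp(\Theta(nr^d))$. A passing stencil gives the minimax regression rate on Besov balls with $p\le2$ and $s>d/p$, with no upper limit on model size. For arbitrary data laws, we prove an additive bound on the variance part of the spectrum that is logarithmic in the Lipschitz constant.

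## 1 Introduction

Many training methods try to make a network smooth by penalizing its sensitivity near the data. Gradient penalties do this infinitesimally (Drucker and LeCun, 1992; Bousquet et al., 2003). Kim and Kratsios (2026) work at finite scales. They define a roughness spectrum from random finite differences and show that its population form characterizes Besov smoothness. Their training method, Roughness Source Control (RSC), penalizes forward second differences.

Training, however, sees only finitely many base points, and the model is chosen after seeing them. The sampling bound of Kim and Kratsios concerns one function fixed in advance, so it does not apply to the minimized penalty. The gap is real for gradient penalties. A Lipschitz function can be flattened in tiny balls around the samples, which removes the penalty and barely changes the function. The usual remedy is to bound the capacity of the model class.

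We show that some finite differences need no such bound. Whether a stencil can be overfitted depends on the multiplicative arithmetic of its nodes. The second difference at nodes $0,1,2$ cannot be overfitted beyond a constant factor. The same difference at nodes $-1,0,1$ can be overfitted arbitrarily at every sample size, although the two have identical population spectra under uniform data.

We make four contributions. The first three use the density and probe conditions of Assumption 1.

1. We classify the stencils whose training roughness controls population roughness for every function, and obtain a Besov equivalence on the sample itself (Theorem 1, Proposition 1, Corollary 1).
2. We quantify overfitting. The exact asymptotic factor is $6$ for squared forward second differences with uniform data and $d\ge3$. For failing stencils and $1<p<\infty$, the threshold is $\log\mathrm{Lip}(g)\asymp nr^d$ (Theorems 2 and 3).
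3. We prove the minimax regression rate, without logarithmic factors, for roughness-constrained models of arbitrary size when $1\le p\le2$ and $s>d/p$ (Theorem 4).
4. We give a weaker, additive guarantee for arbitrary data laws, with a sample size linear in the ambient dimension up to logarithms (Theorem 5).

## 2 Empirical Roughness Spectra

A *stencil* has distinct nonzero real nodes $t_1,\dots,t_k$, nonzero real weights $c_1,\dots,c_k$, and base weight $c_0=-\sum_{a\ge1}c_a$. It acts by
$$S_hg(x)=c_0g(x)+T_hg(x),\qquad T_hg(x)=\sum_{a=1}^kc_a\,g(x+t_ah).$$
Its *order* is the least $m\ge1$ with $\sum_ac_at_a^m\ne0$. The forward difference $\Delta^m_h$ has $t_a=a$ and $c_a=(-1)^{m-a}\binom ma$.

**Assumption 1 (Sampling).** The points $X_1,\dots,X_n$, $n\ge2$, are independent with law $\mu$ on $\mathbb T^d$, whose density satisfies $0<c_\mu\le\rho\le C_\mu$. A probe of radius $r$ is $h=r\xi u$, with $u$ uniform on the unit sphere and $\xi$ independent and log-uniform on $[2^{-1/2},2^{1/2}]$. We fix $1\le p<\infty$. A *response* is any real Borel function $g$ in $L^p(\mathbb T^d)$.

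These are the base law and probes in the Besov equivalence of Kim and Kratsios. Assumption 1 is in force except in Theorem 5.

**Definition 1 (Population and training amplitudes).** For probes of radius $r$, put
$$A(r;g)^p=\int\mathbb E_h|S_hg(x)|^p\,d\mu(x),\qquad \widehat A(r;g)^p=\frac1n\sum_{i=1}^n\mathbb E_h|S_hg(X_i)|^p.$$

The expectation over $h$ is kept in $\widehat A$ because training redraws the probes at every step while reusing the base points. For every stencil of order $m$, the amplitude $A(r;g)$ is comparable to the modulus of smoothness $\omega_m(g,r)_p=\sup_{|h|\le r}\|\Delta_h^mg\|_p$ (Lemma 3).

**Definition 2 (Resonance).** Let $\chi$ range over the characters $t\mapsto|t|^{i\tau}$ and $t\mapsto\operatorname{sgn}(t)|t|^{i\tau}$ of $\mathbb R^\times$, with $\tau\in\mathbb R$. The *symbol* of $S$ is
$$M(\chi)=\sum_{a=1}^kc_a\chi(t_a).$$
The stencil is *resonant* if $\inf_\chi|M(\chi)|=0$.

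**Which stencils can be overfitted.** Resonance is the only obstruction.

**Theorem 1 (Classification).**

(a) If $S$ is nonresonant, there are constants $C,J$, depending only on $(S,d,p,c_\mu,C_\mu)$, with the following property. With probability at least $1-1/n$,
$$A(r;g)\le C\sum_{|j|\le J}\widehat A(2^jr;g)\tag{1}$$
for all responses $g$ and all $C(\log n/n)^{1/d}\le r\le1$. For $\Delta^1$ and $\Delta^2$ one can take $J=0$.

(b) If $S$ is resonant, then for every finite sample, every $r\in(0,1]$ and all $C,J$, some Lipschitz response violates (1).

**Proposition 1 (Standard stencils).**

(a) The forward difference $\Delta^m$ is nonresonant exactly when $m\le2$.

(b) Every stencil that is even or odd under $t\mapsto-t$ is resonant.

(c) The geometric stencil with $t_a=2^{a-1}$ and $\sum_{a=1}^mc_az^{a-1}=\prod_{j=1}^{m-1}(z-2^j)$ has order $m$ and is nonresonant.

**Remark 1 (Resolution and jitter).** The range of radii in (1) is optimal up to a constant. With probability tending to one, some ball of radius $c(\log n/n)^{1/d}$ contains no sample, and much shorter probes miss a bump at its center. Jitter is also needed. Without it the probes lie on finitely many spheres, on which $g$ can be set to zero. The implemented RSC penalty omits the jitter, so our guarantees apply to its jittered version.

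**Besov equivalence on the sample.** Let $S$ be nonresonant and let $r_n\le1$ be the smallest dyadic radius allowed in Theorem 1(a). Define $\widehat R_{s,p,q}(g)$ as the $\ell^q$ aggregate of $r^{-s}\widehat A(r;g)$ over dyadic $r\in[2^{-J}r_n,2^J]$. Write $\nu_n$ for the empirical measure and $|v|_{B^s_{p,q}}=\|(2^{js}\omega_m(v,2^{-j})_p)_{j\ge0}\|_{\ell^q}$.

**Corollary 1 (Empirical Besov equivalence).** Let $S$ be nonresonant of order $m$, with $0<s<m$ and $0<q\le\infty$. There is a smoothing convolution $g\mapsto v$ at a scale comparable to $r_n$ such that, with probability at least $1-1/n$, every response satisfies
$$\widehat R_{s,p,q}(g)\asymp|v|_{B^s_{p,q}}+r_n^{-s}\|g-v\|_{L^p(\mu+\nu_n)}.$$

Thus a small training spectrum means exactly that $g$ is close to a Besov-smooth function, both on and off the sample.

## 3 Overfitting and Roughness-Constrained Learning

For the stencil and moment used by RSC, the optimal constant is explicit.

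**Theorem 2 (The factor six).** Let $S=\Delta^2$, $p=2$, $d\ge3$, and let $\mu$ be uniform. If $r=r(n)\le1$ and $nr^d/\log n\to\infty$, then
$$\sup_{g:\,A(r;g)>0}\frac{A(r;g)^2}{\widehat A(r;g)^2}\longrightarrow6\quad\text{in probability.}$$

Under these conditions, the population value of the jittered isotropic RSC loss on a fixed number of radii is at most $6+o(1)$ times its training value. This holds for every architecture and training algorithm.

**The price of resonance.** A resonant stencil can be overfitted only by extremely fast oscillation.

**Theorem 3 (Exponential threshold).**

(a) Let $S$ be any stencil of order $m$ and let $1<p<\infty$. There are $c,C>0$ such that, for each $r\le1$ with $N=nr^d\ge C\log n$, with probability at least $1-e^{-cN}$ every response satisfies
$$A(r;g)\le C\,\widehat A(r;g)+C\,\omega_m(g,re^{-cN})_p.$$
The last term is $O(\mathrm{Lip}(g)\,re^{-cN})$.

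(b) Let $S$ be resonant, $1\le p<\infty$, $\varepsilon>0$ and $J\ge0$. There is $C$ with the following property. If $r\le1$ and each ball of radius $r$ contains at most $N$ sample points, then some response satisfies
$$A(r;g)\ge1,\qquad\max_{|j|\le J}\widehat A(2^jr;g)\le\varepsilon,\qquad\|g\|_\infty\le C,\qquad\mathrm{Lip}(g)\le e^{CN}/r.$$

In the regime of (a), each ball of radius $r$ contains $O(nr^d)$ samples with high probability. The two parts therefore match up to the constant in the exponent. Both amplitudes are continuous under uniform convergence, so any uniformly dense network class contains overfitted responses.

**Regression without a size limit.** A nonresonant penalty can replace capacity control.

**Theorem 4 (Minimax rate).** Let $S$ be nonresonant of order $m$, with $1\le p\le2$ and $d/p<s<m$. Observe $Y_i=f(X_i)+\varepsilon_i$, with independent standard Gaussian noise and continuous $f$ satisfying $\|f\|_{B^s_{p,\infty}}\le1$. Let $\mathcal G_n$ be any class of responses, bounded by a fixed constant, that contains some $g_0$ with $\sup|g_0-f|\le n^{-s/d}$. For a sufficiently large constant $R$, let $\widehat g$ minimize the training mean squared error, to within $1/n$, over $\{g\in\mathcal G_n:\widehat R_{s,p,\infty}(g)\le R\}$. Then
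$$\|\widehat g-f\|^2_{L^2(\mu)}=O_{\mathbb P}\big(n^{-2s/(2s+d)}\big),$$
uniformly in $f$ and $\mathcal G_n$.

The rate is minimax because the Besov ball contains a Hölder ball (Stone, 1982). The class $\mathcal G_n$ may consist of all clipped networks of all widths and depths.

**Arbitrary data laws.** When the data occupy a null set, absolutely continuous probes never evaluate $g$ at a fresh clean input. We therefore consider $V_g(x)=\operatorname{Var}(S_hg(x)\mid x)$, which does not involve the value $g(x)$. Its training average is at most the training average of $\mathbb E_h|S_hg|^2$.

Let $(X,h)$ have any joint law on $\mathbb R^d\times\mathbb R^d$ with $\mathbb E|X|^2+\mathbb E|h|^2\le b^2$, and put $Z_a=X+t_ah$. Assume that the law of $Z_a$ given $X=x$ has a density $L_a(x,\cdot)$ with respect to the law of $Z_a$.

**Theorem 5 (Logarithmic dependence on the Lipschitz constant).** Let $X_i$ be independent copies of $X$, let $K\ge1$, and put $D=d\log(n(2+\Lambda b))$. For every stencil,
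$$\mathbb E\sup_{|g|\le1,\ \mathrm{Lip}(g)\le\Lambda}\Big|\frac1n\sum_iV_g(X_i)-\mathbb EV_g(X)\Big|\le C_S\Big(\sum_a\mathbb P\{L_a(X,Z_a)>K\}+\sqrt{KD/n}\Big),$$
where $C_S$ depends only on the stencil. Suppose also that $h\sim N(0,\sigma^2I)$ is independent of $X$, and that the support of $X$ splits into $\mathcal N$ sets of diameter at most $\sigma$. Then the left side is at most $C_S(\mathcal ND/n)^{1/3}$.

The covering number is taken at the noise level $\sigma$, however large $\Lambda$ is.

## 4 Discussion and Conclusion

At the population level, all stencils of one order measure the same smoothness. They differ once they become training objectives. Our results suggest using one-sided stencils, keeping the radius jitter, and spacing the nodes geometrically beyond order two.

The multiplicative guarantees require full-dimensional data and $nr^d\gtrsim\log n$, so they do not explain experiments at image dimension. Theorem 5 allows low-dimensional data in a large ambient space, but it is additive and covers only the variance. We do not know whether Theorem 3(a) holds at $p=1$, or whether $J=0$ suffices for every nonresonant stencil.

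## AI use statement

This paper, including its proofs, was produced by an AI system.

## References

- N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures Algorithms*, 1994.
- U. Bader, A. Furman, T. Gelander and N. Monod. Property (T) and rigidity for actions on Banach spaces. *Acta Math.*, 2007.
- Y. Benyamini and J. Lindenstrauss. *Geometric Nonlinear Functional Analysis*. AMS, 2000.
- J. Boman and H. S. Shapiro. Comparison theorems for a generalized modulus of continuity. *Ark. Mat.*, 1971.
- O. Bousquet, O. Chapelle and M. Hein. Measure based regularization. *NeurIPS*, 2003.
- J. Briët, Z. Dvir and S. Gopi. Outlaw distributions and locally decodable codes. *Theory of Computing*, 2019.
- Y. Brudnyi and N. Kalton. Polynomial approximation on convex subsets of $\mathbb R^n$. *Constr. Approx.*, 2000.
- R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.
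- N. Doumèche, G. Biau and C. Boyer. On the convergence of PINNs. *Bernoulli*, 2025.
- H. Drucker and Y. LeCun. Improving generalization performance using double backpropagation. *IEEE Trans. Neural Networks*, 1992.
- D. Edmunds and H. Triebel. *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge, 1996.
- S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge, 2000.
- T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inform. Theory*, 1993.
- H. Johnen and K. Scherer. On the equivalence of the K-functional and moduli of continuity and some applications. *Lecture Notes in Math.* 571, 1977.
- B. J. Kim and A. Kratsios. Scalar smoothness is one point on a Besov spectrum. arXiv:2611.02037, 2026.
- Y. Kolomoitsev. Sampling recovery for intersections of Lipschitz classes in the low-smoothness regime. arXiv:2611.17531, 2026.
- Z. Landau and A. Russell. Random Cayley graphs are expanders: a simple proof of the Alon–Roichman theorem. *Electron. J. Combin.*, 2004.
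- J. Marcinkiewicz and A. Zygmund. On the differentiability of functions and summability of trigonometrical series. *Fund. Math.*, 1936.
- C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
- T. Suzuki. Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces. *ICLR*, 2019.
- J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- H. Whitney. On functions with bounded $n$th differences. *J. Math. Pures Appl.*, 1957.
- K. Zhang and Y.-X. Wang. Deep learning meets nonparametric regression: are weight-decayed DNNs locally adaptive? *ICLR*, 2023.

## Appendix A. Notation

Functions and measures on $\mathbb T^d$ are extended periodically, and $\|\cdot\|_p$ refers to Lebesgue measure. Constants in $\lesssim$ depend only on $S,d,p,c_\mu,C_\mu$ and on the exponents and band width in the statement.

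A probe of radius $r$ has density $\kappa_r(h)=c_d|h|^{-d}\mathbf 1\{r/\sqrt2\le|h|\le\sqrt2r\}$. Let $\Omega$ be the open annulus for $r=1$, and fix $w_0\in C_c^\infty(\Omega)$ with $w_0\ge0$ and $\int w_0=1$. For a probability measure $\nu$ on $\mathbb T^d$, put
$$\|F\|_{\nu,r}^p=\iint|F(x,h)|^p\kappa_r(h)\,dh\,d\nu(x).$$

Fix an even smooth $\varphi$ equal to $1$ on $|\zeta|\le1$ and $0$ on $|\zeta|\ge2$. Let $P_t$ be the Fourier multiplier $\varphi(t\zeta)$. We use the classical equivalences (Johnen and Scherer, 1977; DeVore and Lorentz, 1993)
$$\omega_m(g,r)_p\asymp\inf_v\big(\|g-v\|_p+r^m\|\nabla^mv\|_p\big)\asymp\|g-P_rg\|_p+r^m\|\nabla^mP_rg\|_p.\tag{2}$$

We also use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). Let $H_i$ be independent copies of a random matrix $H$ with at most $\mathsf D$ rows and columns. Suppose that $\|H\|$, $\|\mathbb EH^*H\|$ and $\|\mathbb EHH^*\|$ are at most $K$. Then $E=\|n^{-1}\sum_iH_i-\mathbb EH\|$ satisfies, with absolute constants and for $0<\eta\le1$,
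$$\mathbb P\{E>\eta\}\le2\mathsf De^{-c\eta^2n/K},\qquad\mathbb EE\le C\sqrt{\frac{K\log2\mathsf D}n}+C\frac{K\log2\mathsf D}n.\tag{3}$$

## Appendix B. Extended related work

**Differences and polynomial approximation.** Whitney-type theorems bound the distance to polynomials by differences taken at all base points (Whitney, 1957; Brudnyi and Kalton, 2000). Semi-discrete moduli in sampling recovery combine sample values with an integral modulus (see Kolomoitsev, 2026). Theorem 1 instead derives the integral modulus from differences pinned at finitely many points. Our low-frequency step uses the multiplier comparison method of Boman and Shapiro (1971). The geometric stencils were introduced by Marcinkiewicz and Zygmund (1936) to study pointwise differentiability.

**Overfitted penalties and Besov regression.** Doumèche et al. (2025) show that sampled derivative penalties can be overfitted, and restore consistency by penalizing the parameters. Near-minimax Besov rates are known for sparse networks (Suzuki, 2019) and for parallel networks with weight decay (Zhang and Wang, 2023). Theorem 4 places no constraint on the parameters.

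**Borrowed techniques.** Theorem 3 parallels the theorem of Alon and Roichman (1994) on random Cayley graphs, including its matrix-concentration proof (Landau and Russell, 2004) and the pigeonhole obstruction for abelian groups. Følner sums are the standard source of approximate eigenvectors. Their transfer to $L^p$ by the Mazur map appears in Bader et al. (2007). Theorem 5 combines likelihood-ratio truncation (Han and Verdú, 1993) with the operator-norm argument familiar from two-query locally decodable codes (see Briët et al., 2019).

## Appendix C. Supporting theoretical results

### C.1 Sampling estimates

Tile $\mathbb T^d$ by cubes of side $\ell$, with $1/\ell$ an integer. Call $\nu$ *$\ell$-balanced* if $\nu(Q)=|Q|$ for each cube $Q$. By Chernoff's bound, for $0<\eta\le1/2$, outside an event of probability $2\ell^{-d}\exp(-\eta^2c_\mu n\ell^d/3)$ we have
$$|\nu_n(Q)-\mu(Q)|\le\eta\,\mu(Q)\quad\text{for all }Q.\tag{4}$$
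When (4) holds, rescaling $\nu_n$ on each cube gives a balanced measure $\nu\asymp\nu_n$.

**Lemma 1 (Balanced measures).** Let $\nu$ be $\ell$-balanced and $\ell\le r\lesssim1$.

(a) If $|\psi(y)|\le t^{-d}(1+|y|/t)^{-d-1}$, then $\|\psi*f\|_{L^p(\nu)}\lesssim(1+\ell/t)^{d/p}\|f\|_p$. The same bound holds for $\|f\|_{L^p(\nu)}$ if $f$ is a trigonometric polynomial with spectrum in $|\zeta|\le1/t$.

(b) Let $\Phi$ be a fixed Schwartz function and let $f$ have spectrum in $|\zeta|\ge B/r$, with $B\ge2$. The image of $f$ under the multiplier $\Phi(r\zeta)$ has $L^p(\nu)$ norm $O(B^{-1})\|f\|_p$.

(c) For fixed $q\ne0$, the point $x+qh$ with $(x,h)\sim\nu\otimes\kappa_r$ has density $1+O(\ell/r)$ on $\mathbb T^d$.

*Proof.* For (a), Jensen's inequality gives $|\psi*f|^p\lesssim|\psi|*|f|^p$. Summing over cubes gives $\int|\psi(x-y)|\,d\nu(x)\lesssim(1+\ell/t)^d$. In the second case use $f=P_tf$.

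For (b), we may replace $\Phi(\zeta)$ by $\Phi(\zeta)(1-\varphi(2\zeta/B))$. Each Schwartz seminorm of this function is $O(B^{-1})$, so (a) applies.

For (c), the density at $y$ is $\int\kappa_{|q|r}(y-x)\,d\nu(x)$. It differs from $1$ by at most $\sum_Q|Q|\operatorname{osc}_Q\kappa_{|q|r}(y-\cdot)$. This sum is $O(\ell/r)$, because $\kappa_1$ is bounded and has bounded gradient away from two spheres. ∎

### C.2 Reduction to high frequencies

The samples see the low frequencies of a response for every stencil. Only the high frequencies depend on resonance.

**Lemma 2 (Reduction).** Fix $J\ge0$. Let $\nu$ be $\ell$-balanced, $B\ge2$ and $B\ell\le r\le1$. Put $v=P_{r/B}g$, $e=g-v$ and $\mathsf a=\sum_{|j|\le J}\|Sg\|_{\nu,2^jr}$. Then
$$r^m\|\nabla^mv\|_p\le C_B\big(\mathsf a+(\ell/r)\,\omega_m(g,r)_p\big).\tag{5}$$
Also, with a constant independent of $B$,
$$|c_0|\,\|e\|_{L^p(\nu)}+\sum_{|j|\le J}\|Te\|_{\nu,2^jr}\lesssim\mathsf a+r^m\|\nabla^mv\|_p+B^{-1}\|e\|_p.\tag{6}$$
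Consequently, given $C_1$, for every large enough $B$ there are $\theta,C>0$ with the following property. If $\ell\le\theta r$, $E\ge0$ and
$$\|e\|_p\le C_1\Big(\sum_{|j|\le J}\|Te\|_{\nu,2^jr}+E\Big),\tag{7}$$
then $\omega_m(g,r)_p\le C(\mathsf a+E)$.

*Proof.* For $w\in C_c^\infty(\Omega)$, put $\Psi_wg(x)=\int T_{rh}g(x)w(h)\,dh$. This is convolution with a smooth compactly supported kernel at scale $r$. Its multiplier is $\Phi_w(r\zeta)$, where
$$\Phi_w(\zeta)=\sum_ac_a\int e^{it_a\zeta\cdot h}w(h)\,dh.$$

Suppose $\int w=0$. Then $T$ can be replaced by $S$ in the definition of $\Psi_w$. Hence $\|\Psi_wg\|_{L^p(\nu)}\le C_w\mathsf a$, and $\Psi_w$ annihilates polynomials of degree less than $m$. Subtracting such a polynomial and applying Poincaré's inequality gives, for $x,x'$ in one cube,
$$|\Psi_wg(x)-\Psi_wg(x')|\le C_w\frac\ell r\,r^{-d}\int_{B(x,Cr)}\big(|g-P_rg|+r^m|\nabla^mP_rg|\big).$$
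Take $x$ uniform and $x'\sim\nu$ in the same cube. By (2),
$$\|\Psi_wg\|_p\le C_w\big(\mathsf a+(\ell/r)\,\omega_m(g,r)_p\big).\tag{8}$$

We now recover $\nabla^mv$ from finitely many $\Psi_wg$. Any finite list of moments of $w$ can be prescribed, and $\sum_ac_at_a^m\ne0$. So for each $|\alpha|=m$ there is a mean-zero $w_\alpha$ with
$$\Phi_{w_\alpha}(\zeta)=i^m\sum_{|\beta|=m}\big(\delta_{\alpha\beta}+E_{\alpha\beta}(\zeta)\big)\zeta^\beta,$$
where $E_{\alpha\beta}$ is smooth and vanishes at $0$. Inverting this matrix expresses each $\zeta^\beta$, near $0$, as a smooth combination of the $\Phi_{w_\alpha}$.

At $\zeta\ne0$, the analytic function $h\mapsto\sum_ac_ae^{it_a\zeta\cdot h}$ is nonconstant on $\Omega$. Thus $\Phi_w(\zeta)\ne0$ for some mean-zero $w$. A partition of unity on $|\zeta|\le2B$ yields finite sums
$$\zeta^\beta\varphi(\zeta/B)=\sum_wb_{\beta,w}(\zeta)\Phi_w(\zeta),\qquad b_{\beta,w}\in C_c^\infty.$$
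The multipliers $b_{\beta,w}(r\zeta)$ are bounded on $L^p$ uniformly in $r$. So (8) gives (5).

For (6), let $r'=2^jr$. For fixed $h$, the function $S_hv$ has spectrum in $|\zeta|\le2B/r$. Lemma 1(a) and Taylor's formula give $\|Sv\|_{\nu,r'}\lesssim r^m\|\nabla^mv\|_p$. Therefore $\|Se\|_{\nu,r'}\lesssim\mathsf a+r^m\|\nabla^mv\|_p$. Next,
$$c_0e(x)=\int S_{rh}e(x)w_0(h)\,dh-\Psi_{w_0}e(x),$$
and Lemma 1(b) bounds the last term by $O(B^{-1})\|e\|_p$. Since $Te=Se-c_0e$, this proves (6).

Finally, insert (6) into (7) and take $B$ large enough to absorb $B^{-1}\|e\|_p$. By (2) and (5),
$$\omega_m(g,r)_p\lesssim\|e\|_p+r^m\|\nabla^mv\|_p\le C_B'\big(\mathsf a+E+(\ell/r)\,\omega_m(g,r)_p\big).$$
The modulus is finite, so the last term is absorbed when $\ell/r$ is small. ∎

**Lemma 3 (Population amplitude).** For every stencil of order $m$ and $r\le1$, we have $A(r;g)\asymp\omega_m(g,r)_p$.

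*Proof.* The upper bound follows from (2) and Taylor's formula. For the lower bound we may take $\nu$ to be Lebesgue measure, which is balanced for every $\ell$. Define
$$\mathcal Kf(y)=\int T_{rh}f(y-t_1rh)\,w_0(h)\,dh.$$
Since the nodes are distinct, $\mathcal K-c_1I$ is a Schwartz multiplier at scale $r$. By Lemma 1(b),
$$\|\mathcal Kf-c_1f\|_p\lesssim B^{-1}\|f\|_p\quad\text{if }f\text{ has spectrum in }|\zeta|\ge B/r.\tag{9}$$
Also $\|\mathcal Ke\|_p\lesssim\|Te\|_{\nu,r}$ by Jensen's inequality. So (7) holds with $J=E=0$ for large $B$, and Lemma 2 applies. ∎

### C.3 A profile that a resonant stencil nearly annihilates

For almost periodic functions on $\mathbb R$, write $[U]_p$ for the $p$-th root of the mean value of $|U|^p$. This is the $L^p$ norm on the Bohr compactification, and it is invariant under dilations.

**Lemma 4 (Resonant profile).** There is $c_p>0$ such that, for every resonant $S$ and $\varepsilon>0$, some real trigonometric polynomial $U$ with real frequencies and mean zero satisfies
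$$U(0)=0,\qquad[U]_p\ge c_p,\qquad\Big[\sum_{a=1}^kc_aU(t_a\,\cdot)\Big]_p\le\varepsilon.$$

*Proof.* Fix $\eta>0$ and choose $\chi$ with $|M(\chi)|\le\eta$. The group $\Gamma\subset\mathbb R^\times$ generated by the nodes is finitely generated and abelian. A large box $F\subset\Gamma$ therefore satisfies $|t_aF\,\triangle\,F|\le\eta^2|F|$ for all $a$. Put
$$G(\tau)=|F|^{-1/2}\sum_{q\in F}\overline{\chi(q)}\,e^{iq\tau}.$$
Then $G$ has mean zero, $[G]_2=1$, and $[G(t_a\cdot)-\chi(t_a)G]_2\le\eta$.

The Mazur map $G\mapsto G_p=G|G|^{2/p-1}$ is a uniform homeomorphism between balls of $L^2$ and $L^p$ (Benyamini and Lindenstrauss, 2000, Theorem 9.1). It commutes with dilations and unimodular factors, and it preserves the set of constants. Hence $[\sum_ac_aG_p(t_a\cdot)]_p\to0$ as $\eta\to0$, while the distance from $G_p$ to the constants stays bounded below in terms of $p$.

One of the real and imaginary parts of $G_p$ has both properties. So does a real trigonometric polynomial $U_0$ uniformly close to that part.

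Choose $\vartheta\ne0$ so that the rational spans of the frequencies of $U_0$ and $U_0(\vartheta\,\cdot)$ meet only in $0$. This excludes countably many values. The two functions are then independent on the Bohr compactification. So $U=U_0-U_0(\vartheta\,\cdot)$ has $[U]_p\ge\inf_c[U_0-c]_p$, and the other properties are immediate. ∎

## Appendix D. Proofs

### D.1 Theorem 1 on the classification

Part (b) follows from Theorem 3(b), proved in D.5. For (a), let $\Gamma$ be the group generated by the nodes and put $c=\sum_{a\ge1}c_a\delta_{t_a}\in\ell^1(\Gamma)$.

The characters in Definition 2 form a group that separates the points of $\Gamma$. They are therefore dense in its compact dual. By nonresonance, the Fourier transform of $c$ has no zero on that dual. Wiener's lemma makes $c$ invertible in $\ell^1(\Gamma)$. Truncating the inverse gives a finitely supported $b$ with $b*c=\delta_1+\gamma$ and $\|\gamma\|_{\ell^1}\le1/2$. Thus, for any function $e$,
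$$\sum_qb_q\,T_{qh}e(x)=e(x+h)+\sum_q\gamma_q\,e(x+qh).\tag{10}$$

Let $\nu$ be $\ell$-balanced. By Lemma 1(c), each of the finitely many functions $e(x+qh)$ in (10) has $\|\cdot\|_{\nu,r}$ norm $(1+O(\ell/r))\|e\|_p$. For small $\ell/r$, the triangle inequality gives
$$\tfrac14\|e\|_p\le\sum_q|b_q|\,\|Te\|_{\nu,|q|r}.$$
Each $\kappa_{|q|r}$ is at most $\kappa_{2^jr}+\kappa_{2^{j+1}r}$ for a suitable $j$. So (7) holds with $E=0$, and with $J$ and $C_1$ depending only on $S$. For $\Delta^1$ take $b=\delta_1$, and for $\Delta^2$ take $b=-\frac12\delta_1$. Both choices give $J=0$.

Choose $\ell\asymp(\log n/n)^{1/d}$ so that (4), with $\eta=1/2$, has probability at least $1-1/n$. On this event apply Lemmas 2 and 3 with the balanced measure $\nu\asymp\nu_n$. They give (1) for all $g$ and all $\ell/\theta\le r\le1$. We take $\theta\le2^{-J}$ for later use. ∎

### D.2 Proposition 1 on standard stencils

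For $m=1$ the symbol is $1$. For $m=2$ it is $\chi(2)-2$, of modulus at least $1$.

Let $m\ge3$. By Kronecker's theorem, it suffices to find a completely multiplicative unimodular $\chi$ with $\sum_{a=1}^m(-1)^a\binom ma\chi(a)=0$. By Bertrand's postulate there is an odd prime $b\in(m/2,m]$. The sum
$$W(\chi)=\sum_{1\le a\le m,\ a\ne b}(-1)^a\binom ma\chi(a)$$
does not involve $\chi(b)$. At the trivial character it equals $\binom mb-1$.

Averaging over independent uniform phases at the primes gives
$$\mathbb E|W|^2=\sum_{1\le a\le m,\ a\ne b}\binom ma^2\ge\binom mb^2.$$
Here we keep the term $a=m-b$ if $b<m$, and $a=1$ if $b=m$. The torus of phases is connected, so $|W(\chi)|=\binom mb$ for some $\chi$. Setting $\chi(b)=W(\chi)/\binom mb$ makes the full sum vanish.

For an even stencil $M(\operatorname{sgn})=0$, and for an odd stencil $M(1)=0$.

For the geometric stencil, $\sum_ac_at_a^i=\prod_{j=1}^{m-1}(2^i-2^j)$, which gives order $m$. Also $|M(\chi)|=\prod_{j=1}^{m-1}|\chi(2)-2^j|\ge1$. ∎

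### D.3 Corollary 1 on Besov equivalence

Work on the event of D.1, with its constant $B$. Put $v=P_{r_n/B}g$ and $e=g-v$.

For $r\ge r_n$ we have $\omega_m(v,r)_p\lesssim\omega_m(g,r)_p$. For $r<r_n$, (2) gives $\omega_m(v,r)_p\lesssim(r/r_n)^m\omega_m(g,r_n)_p$. Since $s<m$, (1) and Lemma 3 yield $|v|_{B^s_{p,q}}\lesssim\widehat R_{s,p,q}(g)$.

By (2), $\|e\|_p+r_n^m\|\nabla^mv\|_p\lesssim r_n^s\widehat R_{s,p,q}(g)$. Nonresonance gives $c_0=-M(1)\ne0$, so (6) bounds $\|e\|_{L^p(\nu_n)}$ in the same way.

Conversely, Lemma 1(a) and (c) give, at every radius in the band,
$$\widehat A(r;g)\lesssim\omega_m(v,r)_p+\|e\|_{L^p(\mu+\nu_n)}.$$
Multiply by $r^{-s}$ and aggregate. The weights on the second term form a geometric sequence with largest term $O(r_n^{-s})$. ∎

### D.4 Theorem 2 on the factor six

**Lower bound.** Put $G(\tau)=\sum_{j=1}^K\sin(2^j\tau)$ and $g(y)=G(2\pi\lambda y_1)$. By Dirichlet's approximation theorem, there are integers $\lambda\to\infty$ along which $\lambda X_{i,1}\to0$ modulo $1$ for every $i$. Along them,
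$$\Delta_h^2g(X_i)=G(4\pi\lambda h_1)-2G(2\pi\lambda h_1)+o(1).$$
The sine coefficients on the right are $-2$, then $-1$ repeated $K-1$ times, then $1$. By the Riemann–Lebesgue lemma, $\widehat A^2\to(K+4)/2$ and $A^2\to3K$. Letting $K\to\infty$ shows that the supremum is at least $6$ for every sample.

**A scalar inequality.** For $y=\zeta\cdot h$, we claim
$$|\mathbb E(e^{iy}-1)^2|^2\le\tfrac56\,\mathbb E|e^{iy}-1|^4.\tag{11}$$
Condition on the length of the projection of $h$ onto a three-dimensional subspace containing $\zeta$. Then $y$ is uniform on some interval $[-\tau,\tau]$. By Jensen's inequality it suffices to treat this case, where (11) reads
$$\big(\mathbb E[\cos y\,(1-\cos y)]\big)^2\le\tfrac56\,\mathbb E(1-\cos y)^2.$$

If $\tau\ge3/4$, use Cauchy–Schwarz and $\mathbb E\cos^2y\le\frac12+\frac1{4\tau}\le\frac56$. If $\tau<3/4$, then $0.95\,y^2/2\le1-\cos y\le y^2/2$. The left side is at most $\tau^4/36$, and the right side is at least $\frac56(0.95)^2\tau^4/20$, which is larger.

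**Upper bound.** Choose $\ell$ with $\ell/r\to0$ and $n\ell^d/\log n\to\infty$. By (4), with probability tending to one, $\nu_n=(1+o(1))\nu$ for a balanced $\nu$.

Fix a large $B$, and write $o_B(1)$ for terms that vanish as $B\to\infty$. Let $v$ be the orthogonal projection of $g$ onto the frequencies $|\zeta|\le B/r$, and put $e=g-v$ and $A=A(r;g)$. Plancherel's identity and the Riemann–Lebesgue lemma give
$$A^2=A(r;v)^2+(6+o_B(1))\|e\|_2^2,\qquad r^2\|\nabla^2v\|_2\le C_BA.$$

Put $F(x,h)=S_hv(x)-\mathbb E_hS_hv(x)$. A second moment dominates the variance, so
$$(1+o(1))\widehat A^2\ge\|F\|_{\nu,r}^2+2\langle F,Te\rangle_{\nu,r}+\|Te\|^2_{\nu,r}-\|\mathbb E_hT_he\|^2_{L^2(\nu)}.\tag{12}$$
By Lemma 1(c), $\|Te\|_{\nu,r}\ge(2-1-o(1))\|e\|_2$.

In the other three terms, we may replace $\nu$ by Lebesgue measure at a cost $o(1)A^2$, uniformly in $g$. To see this, couple $x\sim\nu$ with a uniform point $x'$ in the same cube, and set
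$$H(x')=\sup_{B(x',Cr)}\big(r^2|\nabla^2v|+r^3|\nabla^3v|\big),\qquad\bar e(x')^2=r^{-d}\int_{B(x',Cr)}e^2.$$
Since $v=P_{r/B}v$, we have $\|H\|_2\le C_BA$, and also $\|\bar e\|_2\lesssim A$. Near $x'$, the function $F$ is $O(H(x'))$ and is $O(H(x')/r)$-Lipschitz in $(x,h)$. This handles the first term.

The cross term is a combination, over $t\in\{1,2\}$, of the averages of
$$\int F\big(x,(y-x)/t\big)\,\kappa_{tr}(y-x)\,e(y)\,dy.$$
We have $\|\kappa_{tr}(\cdot-x)-\kappa_{tr}(\cdot-x')\|_{L^2(\mathbb R^d)}^2\lesssim r^{-d}\ell/r$. So replacing $x$ by $x'$ changes this integral by $O((\ell/r)^{1/2}H(x')\bar e(x'))$. The same estimate with $F$ replaced by $1$ handles the last term.

Under Lebesgue measure, the first term of (12) is at least $A(r;v)^2/6$ by (11). The cross term vanishes because the spectra are disjoint. The last term is $o_B(1)\|e\|_2^2$. Thus $\widehat A^2\ge(\frac16-o_B(1)-o(1))A^2$ for all $g$. Let $n\to\infty$ and then $B\to\infty$. ∎

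### D.5 Theorem 3 on the exponential threshold

**Part (a).** Define the bilinear forms
$$H_x(f,f')=\rho(x)^{-1}\int T_{rh}f(x)\,f'(x+t_1rh)\,w_0(h)\,dh,\qquad\widehat H=\frac1n\sum_iH_{X_i}.$$
Their mean is $H(f,f')=\int(\mathcal Kf)f'$, with $\mathcal K$ as in Lemma 3. Cauchy–Schwarz gives
$$|H_x(f,f')|\lesssim r^{-d}\|f\|_{L^2(B(x,Cr))}\|f'\|_{L^2(B(x,Cr))}.$$
As operators on $L^2$, therefore, $\|H_x\|$, $\|\mathbb EH_X^*H_X\|$ and $\|\mathbb EH_XH_X^*\|$ are all $O(r^{-d})$.

Put $\delta=re^{-c'N}$ and $P=P_{\delta/2}$. The form $\mathcal D(f,f')=(\widehat H-H)(Pf,Pf')$ is a matrix of size at most $(C/\delta)^d$. By (3), its $L^2$ operator norm exceeds $\eta$ with probability at most
$$2(C/\delta)^de^{-c\eta^2N}.$$
Since $r^{-d}\le n$, this is $e^{-\Omega(N)}$ once $c'$ is small and $N/\log n$ is large, both in terms of $\eta$.

Take $\ell\asymp\theta r$ with $\ell\le\theta r$, where $\theta$ will come from Lemma 2. Then (4) also fails with probability $e^{-\Omega(N)}$. When (4) holds, Lemma 1(c) bounds $\mathcal D$ by a constant as an operator on $L^1$ and on $L^\infty$. By the Riesz–Thorin theorem, its norm on $L^p$ is as small as we wish when $\eta$ is small.

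Let $e=g-P_{r/B}g$ and $f=P_\delta e$, so that $Pf=f$. Choose $f'$ with $\|f'\|_{p'}=1$ and $\int ff'=\|f\|_p$. By (9) and the bound on $\mathcal D$, for large $B$,
$$\tfrac12|c_1|\,\|f\|_p\le|\widehat H(f,Pf')|\lesssim\|Tf\|_{\nu,r}.$$
The last step uses Hölder's inequality and Lemma 1(c).

Hence $\|e\|_p\lesssim\|Te\|_{\nu,r}+\|e-f\|_p$. By (2), $\|e-f\|_p\lesssim\omega_m(g,\delta)_p$. These constants do not depend on $B$ or $\theta$. This is (7) with $J=0$ and $E=\omega_m(g,\delta)_p$, so Lemmas 2 and 3 finish the proof.

**Part (b).** It suffices to obtain $A\ge c$ and $\widehat A=O(\varepsilon)$, with constants independent of small $\varepsilon$, and then rescale. Take $U$ from Lemma 4. We choose a large constant $L$ and then a large constant $\lambda_0$, both independent of $r$ and $N$.

Suppose first that $Lr\le1$. Tile the torus by cubes $Q$ of side between $Lr$ and $2Lr$. Let $\beta_Q$ be a rescaled fixed smooth bump, with values in $[0,1]$, supported in the middle half of $Q$.

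Each cube contains at most $C_LN$ samples, and $U$ has finitely many frequencies. Dirichlet's theorem gives an integer $1\le j_Q\le e^{CN}$ such that $\lambda_Q=j_Q\lambda_0/r$ satisfies
$$\sup_\tau|U(\tau+\lambda_Qx_1)-U(\tau)|\le\varepsilon\quad\text{for every sample }x\in Q.\tag{13}$$
Put $g(y)=\sum_Q\beta_Q(y)U(\lambda_Qy_1)$. The required bounds on $\|g\|_\infty$ and $\mathrm{Lip}(g)$ hold.

For large $L$, a stencil based at a sample $x\in Q$, with radius $2^jr$ and $|j|\le J$, meets no other bump. The function $\beta_Q$ varies by $O(2^J/L)$ on it. By (13) and $U(0)=0$,
$$S_hg(x)=\beta_Q(x)\sum_{a=1}^kc_aU(t_a\lambda_Qh_1)+O(\varepsilon).$$
The variable $h_1/r$ has a density. By the Riemann–Lebesgue lemma, the $p$-th moment of the sum tends to its mean value as $\lambda_0\to\infty$, uniformly in $j_Q$. Thus $\widehat A(2^jr;g)=O(\varepsilon)$.

The same averaging gives $\|g\|_p\gtrsim c_p$. Since $U$ has mean zero, integration by parts in $y_1$ gives $\|P_rg\|_\infty\to0$ as $\lambda_0\to\infty$. By (2) and Lemma 3, $A(r;g)\ge c$.

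If $Lr>1$, the whole sample has at most $C_LN$ points. Choose a single $\lambda$ satisfying (13), with tolerance $2^{-J}\varepsilon$, for all samples and also for $x_1=1$. Define $g(y)=U(\lambda y_1)-y_1U(\lambda)$ for $0\le y_1\le1$, and extend it periodically. This function is Lipschitz. It differs from $U(\lambda y_1)$ by $O(\varepsilon)$ on the unit cube and at every stencil point, so the same estimates apply. ∎

### D.6 Theorem 4 on regression

Work on the event of D.1. We first check that $g_0$ is feasible. For a radius $r$ in the band, write
$$f=P_rf+\sum_{j\ge0}f_j,\qquad f_j=(P_{2^{-j-1}r}-P_{2^{-j}r})f.$$
The series converges uniformly, and $\|f_j\|_p\lesssim(2^{-j}r)^s$. Since $s>d/p$, Lemma 1(a) gives
$$\widehat A(r;f)\lesssim r^s+\sum_j2^{jd/p}(2^{-j}r)^s\lesssim r^s.$$
Also $n^{-s/d}\lesssim r^s$. Hence $\widehat R_{s,p,\infty}(g_0)\le R$ for a large constant $R$.

Put $\delta_n=n^{-s/(2s+d)}$, and write $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product. Since $2s>d$, we have $\sqrt{\log n}\,r_n^s=o(\delta_n^2)$. Comparing $\widehat g$ with $g_0$ gives
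$$\|\widehat g-f\|_n^2\le2\langle\varepsilon,\widehat g-f\rangle_n+O_{\mathbb P}(\delta_n^2).$$

By Corollary 1, $\widehat g=v+e$, where $v$ lies in a fixed ball of $B^s_{p,\infty}$ and $\|e\|_{L^p(\mu+\nu_n)}=O(r_n^s)$. The function $e$ is bounded, $p\le2$ and $sp>d$. Therefore
$$\|e\|^2_{L^2(\mu+\nu_n)}=O(r_n^{sp})=O(1/n),\qquad|\langle\varepsilon,e\rangle_n|\le\max_i|\varepsilon_i|\cdot O(r_n^s)=O_{\mathbb P}(\delta_n^2).$$
So $u=v-f$ satisfies $\|u\|_n^2\le4\langle\varepsilon,u\rangle_n+O_{\mathbb P}(\delta_n^2)$.

The function $u$ lies in a fixed ball $\mathcal B$ of $B^s_{p,\infty}$. Its sup-norm metric entropy at accuracy $\eta$ is $O(\eta^{-d/s})$ (Edmunds and Triebel, 1996), and $d/s<2$. For such a class, the standard chaining bounds (van de Geer, 2000, Lemmas 5.16 and 8.4) give
$$\sup_{u\in\mathcal B}\frac{|\langle\varepsilon,u\rangle_n|}{\delta_n(\|u\|_n+\delta_n)}=O_{\mathbb P}(1),\qquad\sup_{u\in\mathcal B}\frac{\|u\|_{L^2(\mu)}}{\|u\|_n+\delta_n}=O_{\mathbb P}(1).$$
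The first yields $\|u\|_n=O_{\mathbb P}(\delta_n)$, and the second transfers this to $L^2(\mu)$. Adding $e$ completes the proof. None of the random bounds depends on $f$ or $\mathcal G_n$. ∎

### D.7 Theorem 5 on arbitrary data laws

In this proof, constants depend only on $S$. Partition the ball of radius $Cbn$ into at most $e^{CD}$ sets of diameter at most $1/(\Lambda n)$. Replace $g$ by a step function on this partition, bounded by $1$ and zero outside the ball. The error is at most $1/n$ inside the ball, and each $Z_a$ leaves the ball with probability at most $1/n$. The replacement therefore costs $O(1/n)$ in expectation, uniformly in $g$.

Expand $V_g(x)$ into $2k^2$ terms of the form $\pm c_ac_{a'}\mathbb E[g(Z_a)g(Z')\mid X=x]$. Here $Z'$ is either $Z_{a'}$ or a conditionally independent copy of it. In each term insert the indicator of $\{L_a(x,Z_a)\le K,\ L_{a'}(x,Z')\le K\}$. The expected cost is $O(\sum_a\mathbb P\{L_a>K\})$, again uniformly in $g$.

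Let $\pi_a$ be the law of $Z_a$. Each truncated term is a bilinear form $H_x$ on $L^2(\pi_a)\times L^2(\pi_{a'})$, and Cauchy–Schwarz gives
$$|H_x(f,f')|^2\le\int f^2\min\{L_a(x,\cdot),K\}\,d\pi_a\int f'^2\min\{L_{a'}(x,\cdot),K\}\,d\pi_{a'}.$$
Since $\mathbb EL_a(X,z)=1$ for $\pi_a$-almost every $z$, the norms $\|H_x\|$, $\|\mathbb EH_X^*H_X\|$ and $\|\mathbb EH_XH_X^*\|$ are at most $K$. Restrict to step functions and apply (3). The expected deviation is $O(\sqrt{KD/n}+KD/n)$. This proves the first bound, which is trivial when $KD>n$.

For Gaussian probes, let $\gamma_x$ be the density of $N(x,t_a^2\sigma^2I)$, and let $\mu$ be the law of $X$. For each cell $Q$ of positive mass, $\pi_a\ge\int_Q\gamma_{x'}\,d\mu(x')$. Jensen's inequality and the identity $\int\gamma_x^2/\gamma_{x'}=\exp(|x-x'|^2/(t_a\sigma)^2)$ give
$$\mathbb EL_a(X,Z_a)\le\sum_Q\frac1{\mu(Q)^2}\int_Q\int_Q\Big(\int\frac{\gamma_x^2}{\gamma_{x'}}\Big)d\mu(x')\,d\mu(x)\le\mathcal Ne^{1/t_a^2}.$$
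By Markov's inequality the tail terms are $O(\mathcal N/K)$. If $\mathcal ND\le n$, take $K=\mathcal N(n/(\mathcal ND))^{1/3}$. Otherwise the claimed bound is trivial. ∎
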